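# Sharp thresholds for the extragradient method with constant shrinkage in the corrector

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sun, Lu, Jin and Peng made the extragradient method for split variational inequalities strongly convergent by multiplying the argument of the last projection by $1-\alpha_n$, where $\alpha_n\to0$. We ask what the method does when this factor is frozen at $1-\alpha$. Let $h$ be the product of the step size and the Lipschitz constant of the monotone operator. The iteration converges linearly for all data if $(1-\alpha)\rho<1$, and has a nonconvergent orbit for some data if $(1-\alpha)\rho>1$. For split problems, with the CQ step ranging over all admissible values, $\rho=\frac12\sqrt{1+h^2}\,(h+\sqrt{4+h^2})$. For variational inequalities with $h\le1/\sqrt3$, $\rho=1+\frac h2(h+\sqrt{1+h^2})$. For monotone equations, $\rho=\sqrt{1+3h^2+h^4}$. In the second case, once $(1-\alpha)\rho>1$, the iteration can reproduce any projected dynamical system close to the identity. Nevertheless, for variational inequalities with fixed $h<1$, the limiting distance from the Tikhonov solution, relative to its norm, is $O(\sqrt\alpha)$ as $\alpha\to0$, and this order is attained.

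**Keywords:** split variational inequality; extragradient method; Tikhonov regularization; linear convergence

**Mathematics Subject Classification:** 47H05, 47H09, 47J25, 49J40

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H_1$, and let $A:\mathcal H_1\to\mathcal H_1$ be monotone and $L$-Lipschitz. We write $VI(A,C)$ for the set of points $x\in C$ such that

$$\langle Ax,v-x\rangle\ge0\quad\text{for all }v\in C.\tag{1.1}$$

Korpelevich's extragradient method [1] solves (1.1) by a predictor step followed by a corrector step. Split versions of (1.1) go back to Censor, Gibali and Reich [2]. Given a bounded linear operator $B:\mathcal H_1\to\mathcal H_2$ and a nonexpansive mapping $T$ on $\mathcal H_2$, Tian and Jiang [3] sought

$$x\in VI(A,C)\quad\text{with}\quad Bx\in\operatorname{Fix}(T),\tag{1.2}$$

and obtained weak convergence by alternating a CQ step with an extragradient step. Sun, Lu, Jin and Peng [4] dropped one projection and inserted a shrinkage factor in the corrector only. For a single mapping $T$ and constant steps, their method is the following.

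**Algorithm 1.1.** *Given $x_n$, compute*

$$y_n=x_n-\tau B^*(I-T)Bx_n,\quad z_n=P_C(y_n-\varsigma Ay_n),\quad x_{n+1}=P_C\big((1-\alpha_n)(y_n-\varsigma Az_n)\big).$$

They proved strong convergence to the minimum-norm solution of (1.2), when a solution exists, provided that $\varsigma L<1$, $\tau\|B\|^2<1$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

These are the conditions of Halpern's method [5], which has a familiar explanation. Freezing $\alpha_n=\alpha$ turns a nonexpansive mapping into a contraction, and the fixed points of these contractions form Browder's curve [6]. It is natural to ask whether Algorithm 1.1 has such a curve. **If $\alpha_n\equiv\alpha$, does the iteration converge, and is its fixed point unique?** The frozen method is also of interest in itself, since it is the extragradient method with a decoupled weight decay in the sense of [7].

The answer depends on how $\alpha$ compares with $h=\varsigma L$. Put

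$$\rho_1=\frac{\sqrt{1+h^2}\,\big(h+\sqrt{4+h^2}\big)}2,\qquad \rho_2=1+\frac{h\big(h+\sqrt{1+h^2}\big)}2,\qquad \rho_3=\sqrt{1+3h^2+h^4}.\tag{1.3}$$

We show that the convergence threshold is $\alpha=1-1/\rho_i$, where

- $i=1$ for the split problem, with $B,T,\tau$ ranging over all admissible choices;
- $i=2$ for problem (1.1), when $h\le1/\sqrt3$;
- $i=3$ for the equation $Ax=0$.

The constant $\rho_2$ is also the threshold for uniqueness of the fixed point for (1.1), for every $h>0$. We make no claim exactly at the thresholds.

The shrinkage corresponds to the Tikhonov term $\lambda I$ with $\lambda=\alpha/((1-\alpha)\varsigma)$. In these terms the second threshold reads $\lambda>\frac L2(h+\sqrt{1+h^2})$. So under constraints the regularization must exceed $L/2$, however small the step is.

The closest earlier result known to us is that of Gorbunov, Loizou and Gidel [8]. They showed that the unconstrained extragradient mapping is nonexpansive for affine $A$ and $h\le1$, but need not be so for nonlinear $A$. Expansion at a pair of points does not decide convergence: for $1/\rho_1<1-\alpha<1/\rho_2$ and $h\le1/\sqrt3$, the frozen mapping for (1.1) can be expansive, yet all its orbits converge. The anchored methods of Yoon and Ryu [9], Boţ and Chenchene [10] and Chen [11] regularize the predictor as well, with vanishing weights. With a constant Tikhonov term in both steps, linear convergence for small steps is classical [12].

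Two of our tools come from elsewhere. The planar geometry in Lemma 2.1 is in the spirit of scaled relative graphs [13]. The use of a normal vector at one time against the iterate at the next, in Theorem 3.2, follows the multiplier idea of Zames and Falb [14], brought into optimization in [15].

Section 2 contains a two-point estimate and a construction of examples. Section 3 proves the main theorems, Section 4 gives an explicit example and numerical values, and Section 5 concludes.

## 2. Preliminaries

An operator $A$ is *$\delta$-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\delta\|x-y\|^2$, and *monotone* if this holds with $\delta=0$. We use the following standard facts [16]. For $z\in C$,

$$z=P_Cw\iff\langle w-z,z-v\rangle\ge0\ \text{ for all }v\in C.\tag{2.1}$$

The projection is firmly nonexpansive. A strongly monotone Lipschitz operator has exactly one point in $VI(\cdot,C)$. Since $I-T$ is $\frac12$-cocoercive, the mapping

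$$U=I-\tau B^*(I-T)B$$

is nonexpansive when $\tau>0$ and $\tau\|B\|^2<1$.

Replacing $A$ by $\varsigma A$, **we take $\varsigma=1$ and $L=h$ in this section and in all proofs.** For $\alpha\in(0,1)$ put

$$q=1-\alpha,\quad\mu=\frac\alpha{1-\alpha},\quad s=\sqrt{1+h^2},\quad t=h+s,\quad\kappa=\rho_2-1=\frac{ht}2.$$

Then $1/q=1+\mu$ and $t+1/t=2s$, and $q\rho_2<1$ is equivalent to $\mu>\kappa$. Define

$$Zy=P_C(y-Ay),\qquad Sy=P_C\big(q(y-AZy)\big).$$

The constants (1.3) come from one circle. For $m,\omega\in\mathbb C$ with $|\omega|=1$, let

$$\gamma(m,\omega)=\operatorname{Re}\big((1-\bar m)\bar\omega\big)\,\omega.$$

Regard $\mathbb C^k$ as a real Euclidean space. For $\xi\in\mathbb R^k$, the vector $\gamma(m,\omega)\xi$ is the orthogonal projection of $(1-\bar m)\xi$ onto $\omega\mathbb R^k$. As $\omega$ varies, $\gamma(ih,\omega)$ describes the circle with diameter $[0,1+ih]$. Hence $1-ih\gamma(ih,\omega)$ describes the circle $\Gamma$ with center $1+h^2/2-ih/2$ and radius $hs/2$. The center has modulus $\frac s2\sqrt{4+h^2}$, so

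$$\max_{w\in\Gamma}|w|=\rho_1,\qquad\max_{w\in\Gamma}\operatorname{Re}w=\rho_2.\tag{2.2}$$

In particular, $\rho_2<\rho_1$. Finally, $\rho_3$ is the modulus of the point $1+h^2-ih\in\Gamma$.

**Lemma 2.1.** *For $y,y'\in\mathcal H_1$, put $e=y-y'$, $\zeta=Zy-Zy'$ and $b=AZy-AZy'$. Then*

$$\|\zeta\|\le s\|e\|,\qquad\|e-b\|\le\rho_1\|e\|,\qquad\langle b,e\rangle\ge-\kappa\|e\|^2.$$

*If $C=\mathcal H_1$, then $\|e-b\|\le\rho_3\|e\|$.*

*Proof.* Put $a=Ay-Ay'$. We have

$$\langle a,e\rangle\ge0,\quad\|a\|\le h\|e\|,\quad\langle b,\zeta\rangle\ge0,\quad\|b\|\le h\|\zeta\|,\quad\|\zeta\|^2\le\langle e-a,\zeta\rangle.\tag{2.3}$$

Thus $\|\zeta\|\le\|e-a\|\le s\|e\|$. For the other assertions we may assume that $\zeta\ne0$ and, by homogeneity of (2.3), that $\|e\|=1$. We claim that there are $X,Y\ge0$ with

$$X^2+Y^2=\|\zeta\|^2\le X+hY,\qquad-\langle b,e\rangle\le hY.\tag{2.4}$$

If $\langle\zeta,e\rangle\ge0$, take $X=\langle\zeta,e\rangle$ and $Y=\|\zeta-Xe\|$. Then $-\langle a,\zeta\rangle\le-\langle a,\zeta-Xe\rangle\le hY$, which gives the first inequality. Also,

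$$-\langle b,e\rangle\le-\Big\langle b,e-\frac{X\zeta}{\|\zeta\|^2}\Big\rangle\le h\|\zeta\|\cdot\frac Y{\|\zeta\|}=hY.$$

If $\langle\zeta,e\rangle<0$, then (2.3) gives $\|\zeta\|\le h$, and we take $X=0$, $Y=\|\zeta\|$.

By (2.4), $X+iY$ lies in the disc with diameter $[0,1+ih]$. Hence $w=1+hY-ihX$ lies in the disc bounded by $\Gamma$. Moreover,

$$1-\langle b,e\rangle\le\operatorname{Re}w,\qquad\|e-b\|^2\le1+2hY+h^2\|\zeta\|^2=|w|^2.$$

Now apply (2.2). If $C=\mathcal H_1$, then $\zeta=e-a$, so $Y\le h$ in both cases, and $|w|^2\le1+2h^2+h^2s^2=\rho_3^2$. □

Because the predictor is not shrunk, $z_n$ can stay away from $y_n$ forever. The next lemma uses this separation to give the two steps unrelated operators and unrelated constraint sets.

**Lemma 2.2.** *Let $E$ be a finite-dimensional Euclidean space, $r>0$ and $0<\delta\le h/2$. Let $A_1,A_2:E\to E$ be $\delta$-strongly monotone and $(h-\delta)$-Lipschitz, and put $\mathcal H_1=E\times\mathbb R$.*

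*(1) Let $K,K'\subset E$ be nonempty, compact and convex. There are numbers $u_0<u_1$ and a monotone $h$-Lipschitz operator $A$ on $\mathcal H_1$ such that, for*

$$C=\operatorname{conv}\big((K\times\{u_0\})\cup(K'\times\{u_1\})\big)$$

*and all $\|\xi\|\le r$,*

$$S(\xi,u_0)=\Big(P_K\big(q(\xi-A_2P_{K'}(\xi-A_1\xi))\big),\,u_0\Big).$$

*If $0\in K'$ and $A_20=0$, then $(0,u_1)\in VI(A,C)$.*

*(2) There are a number $u_0$ and a monotone $h$-Lipschitz operator $A$ on $\mathcal H_1$ such that, for $C=\mathcal H_1$ and all $\|\xi\|\le r$,*

$$S(\xi,u_0)=\big(q(\xi-A_2(\xi-A_1\xi)),\,u_0\big).$$

*If $A_10=A_20=0$, then $A$ has a zero.*

*Proof.* In case (2), set $K=K'=\{0\}$ for the next choice. Choose $M>0$ bounding the norms of $(A_10-A_20)/h$, of all points of $K\cup K'$, and of the vectors $\xi-A_1\xi$ and $\xi-A_2\zeta$ for $\|\xi\|\le r$, $\zeta\in K'$. Put $g=M\exp(3h/\delta)$.

Let $u_0,c\in\mathbb R$ be parameters and $u_1=u_0+g$. For $(\xi,u)\in\mathcal H_1$, write $N=\|(\xi,u-u_1)\|$ and set

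$$\phi=\min\Big\{1,\max\Big\{0,\frac\delta{3h}\ln\frac gN\Big\}\Big\},$$

with $\phi=1$ at $N=0$. Define

$$A(\xi,u)=\big((1-\phi)A_1\xi+\phi A_2\xi,\ \delta(u-u_0)-c\big).$$

This operator is locally Lipschitz. We have $\phi=1$ for $N\le M$ and $\phi=0$ for $N\ge g$. In between,

$$\|\nabla\phi\|=\frac{\delta}{3hN},\qquad\|A_1\xi-A_2\xi\|\le hM+2h\|\xi\|\le3hN.$$

So almost everywhere the Jacobian of $A$ is a $\delta$-strongly monotone matrix of norm at most $h-\delta$, plus a matrix of norm at most $\delta$. By mollification, $A$ is monotone and $h$-Lipschitz. By construction,

$$A(\xi,u_0)=(A_1\xi,-c)\quad(\xi\in E),\qquad A(\zeta,u_1)=(A_2\zeta,\delta g-c)\quad(\|\zeta\|\le M).\tag{2.5}$$

(1) Checking (2.1) on the points that generate $C$ shows that, for $\|w\|\le M$,

$$P_C(w,u)=\begin{cases}(P_{K'}w,u_1),&u\ge u_1+4M^2/g,\\ (P_Kw,u_0),&u\le u_0-4M^2/g.\end{cases}$$

Take $c=(1+\delta)g+4M^2/g$ and $u_0=(c+4M^2/g)/\alpha$. Start from $(\xi,u_0)$. By (2.5), the predictor projects a point at height $u_0+c$, which falls under the first case. The corrector then projects a point at height $q(u_0+c-\delta g)$, which falls under the second. This gives the formula. Under the additional assumptions, $A(0,u_1)=(0,\delta g-c)$ with $\delta g-c<0$, so $(0,u_1)$ solves (1.1).

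(2) Take $c=g$ and $u_0=(1-\delta)g/\mu$. Then $u_0+c=u_1$ and $q(u_0+c-\delta g)=u_0$, so (2.5) gives the formula. Under the additional assumption, $A(0,u_0+c/\delta)=0$. □

We shall apply Lemma 2.2 with $m$ in the open half-disc

$$D=\{m\in\mathbb C:\operatorname{Re}m>0,\ |m|<h\}$$

and with $\delta=\frac12\min\{\operatorname{Re}m,\,h-|m|\}$. Multiplication by $m$ or $\bar m$ is then $2\delta$-strongly monotone and $(h-2\delta)$-Lipschitz.

## 3. Main results

Throughout this section we assume the following.

- $(R_1)$ $\mathcal H_1,\mathcal H_2$ are real Hilbert spaces, and $C\subset\mathcal H_1$ is nonempty, closed and convex.
- $(R_2)$ $A:\mathcal H_1\to\mathcal H_1$ is monotone and $L$-Lipschitz, $\varsigma>0$, $h=\varsigma L>0$ and $\alpha\in(0,1)$.
- $(R_3)$ $B:\mathcal H_1\to\mathcal H_2$ is bounded and linear, $T:\mathcal H_2\to\mathcal H_2$ is nonexpansive, $\tau>0$ and $\tau\|B\|^2<1$.

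In the negative statements, $\varsigma$, $L$ and $\alpha$ are given and the remaining data are constructed.

**Algorithm 3.1.** *Choose $x_1\in\mathcal H_1$ and compute*

$$y_n=x_n-\tau B^*(I-T)Bx_n,\quad z_n=P_C(y_n-\varsigma Ay_n),\quad x_{n+1}=P_C\big((1-\alpha)(y_n-\varsigma Az_n)\big).$$

**Theorem 3.1.** *(1) If $(1-\alpha)\rho_1<1$, then Algorithm 3.1 has a unique fixed point $x^*$, and*

$$\|x_{n+1}-x^*\|\le(1-\alpha)\rho_1\|x_n-x^*\|.$$

*(2) If $(1-\alpha)\rho_1>1$, there are a solvable problem (1.2) in $\mathbb R^3$, with $B=I$ and $C$ a polytope, and a step $\tau\in(0,1)$ for which Algorithm 3.1 has an orbit of period two.*

*Proof.* (1) The iteration is $x_{n+1}=SUx_n$. By Lemma 2.1, $SU$ is $q\rho_1$-Lipschitz.

(2) By (2.2) and continuity, there are $\omega$ and $m\in D$ such that

$$\theta=q\big(1-m\gamma(m,\omega)\big)$$

satisfies $|\theta|>1$. Apply Lemma 2.2(1) with $E=\mathbb C$, $r=1$, $A_1\xi=\bar m\xi$ and $A_2\xi=m\xi$. Take $K'=[-1-h,1+h]\,\omega$, and let $K$ be a square containing $\pm1$ and $\pm\theta$. Then

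$$S(\pm1,u_0)=(\pm\theta,u_0).\tag{3.1}$$

Put

$$\tau=\frac12\Big(1+\frac1{|\theta|}\Big),\qquad T(\xi,u)=\Big(\frac{\tau-1-1/\theta}{\tau}\,\xi,\ u\Big).$$

Since $|\tau-1-1/\theta|\le1-\tau+1/|\theta|=\tau$, the mapping $T$ is nonexpansive. With $B=I$ we get $U(\xi,u)=(-\xi/\theta,u)$. Hence $SU$ interchanges $(\theta,u_0)$ and $(-\theta,u_0)$. The point $(0,u_1)$ solves (1.2). □

**Remark 3.1.** Restoring the projection removed in [4], that is, replacing $U$ by $P_CU$, does not change this threshold. Indeed, $P_CU$ is nonexpansive, and $y_n\in C$ in the example.

We next omit the CQ step. By (3.1), the mapping $S$ can still be expansive whenever $q\rho_1>1$. Nevertheless, for $h\le1/\sqrt3$ the convergence threshold is strictly lower.

**Algorithm 3.2.** *Choose $x_1\in\mathcal H_1$ and compute*

$$z_n=P_C(x_n-\varsigma Ax_n),\qquad x_{n+1}=P_C\big((1-\alpha)(x_n-\varsigma Az_n)\big).$$

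**Theorem 3.2.** *Suppose that $(1-\alpha)\rho_2<1$, and put $\varepsilon=\mu-\kappa>0$. Then Algorithm 3.2 has a unique fixed point $x^*$. If moreover $h\le1/\sqrt3$, then*

$$\|x_{n+1}-x^*\|^2\le6\,(1+\varepsilon/2)^{-n}\|x_1-x^*\|^2.$$

*Proof.* By (2.1), $x=Sx$ if and only if $x\in VI(\mu I+AZ,C)$. By Lemma 2.1, the operator $\mu I+AZ$ is Lipschitz and $\varepsilon$-strongly monotone. So $x^*$ exists and is unique.

Let $h\le1/\sqrt3$ and $z^*=Zx^*$. Put

$$e_n=x_n-x^*,\quad\zeta_n=z_n-z^*,\quad a_n=Ax_n-Ax^*,\quad b_n=Az_n-Az^*.$$

These vectors satisfy (2.3). Also put $d_n=x_{n+1}-x_n$ and $d_n'=z_{n+1}-z_n$.

*Step 1: the corrector.* Firm nonexpansiveness gives

$$(1+\mu)\|e_{n+1}\|^2\le\langle e_n-b_n,e_{n+1}\rangle.$$

By (2.3), Young's inequality and $1+t^{-2}=2s/t$,

$$\begin{aligned}-\langle b_n,e_{n+1}\rangle&\le h\|\zeta_n\|\,\Big\|e_{n+1}-\frac{\zeta_n}{st}\Big\|\le\frac h{2s}\|\zeta_n\|^2+\frac{hs}2\Big\|e_{n+1}-\frac{\zeta_n}{st}\Big\|^2\\&=\frac{hs}2\|e_{n+1}\|^2+\frac ht\langle\zeta_n-e_{n+1},\zeta_n\rangle.\end{aligned}$$

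Since $\mu-hs/2=\varepsilon+h^2/2$, it follows that

$$\Big(\varepsilon+\frac{h^2}2\Big)\|e_{n+1}\|^2+\langle d_n,e_{n+1}\rangle\le\frac ht\langle\zeta_n-e_{n+1},\zeta_n\rangle.\tag{3.2}$$

*Step 2: the predictor.* Put

$$\psi_n=-\langle x^*-Ax^*-z^*,\zeta_n\rangle.$$

By (2.1), $\psi_n\ge0$. Apply (2.1) to $z_n$, first with $v=z^*$ and then with $v=z_{n+1}$. This gives

$$\langle e_n-a_n-\zeta_n,\zeta_n\rangle\ge\psi_n,\qquad\langle e_n-a_n-\zeta_n,-d_n'\rangle\ge\psi_n-\psi_{n+1}.\tag{3.3}$$

With $w_n=\zeta_n-d_n'$, we deduce that

$$0\le\langle e_n-\zeta_n,w_n\rangle-\langle a_n,w_n\rangle+\psi_{n+1}-\psi_n.$$

By (2.3) and Young's inequality,

$$\begin{aligned}-\langle a_n,w_n\rangle&\le h\|e_n\|\,\Big\|w_n-\frac{e_n}2\Big\|\le\frac{ht}4\|e_n\|^2+\frac ht\Big\|w_n-\frac{e_n}2\Big\|^2\\&=\frac{hs}2\|e_n\|^2+\frac ht\langle w_n-e_n,w_n\rangle.\end{aligned}$$

Insert this bound, use $w_n-e_n=-(e_n-\zeta_n)-d_n'$ and $1-h/t=s/t$, and multiply by $h/s$. The result is

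$$0\le\frac ht\langle e_n-\zeta_n,w_n\rangle-\frac{h^2}{st}\langle d_n',w_n\rangle+\frac{h^2}2\|e_n\|^2+\frac hs(\psi_{n+1}-\psi_n).\tag{3.4}$$

*Step 3: a Lyapunov function.* Write $\Delta$ for the forward difference in $n$. Adding (3.2) and (3.4) gives

$$\begin{aligned}\varepsilon\|e_{n+1}\|^2+\frac{h^2}2\Delta\|e_n\|^2+\langle d_n,e_{n+1}\rangle\le{}&-\frac ht\big(\langle d_n,\zeta_n\rangle+\langle e_n,d_n'\rangle\big)+\frac{h(s-h)}{st}\langle\zeta_n,d_n'\rangle\\&+\frac{h^2}{st}\|d_n'\|^2+\frac hs\Delta\psi_n.\end{aligned}$$

We use the identities

$$2\langle d_n,e_{n+1}\rangle=\Delta\|e_n\|^2+\|d_n\|^2,\qquad2\langle\zeta_n,d_n'\rangle=\Delta\|\zeta_n\|^2-\|d_n'\|^2,$$

$$\langle d_n,\zeta_n\rangle+\langle e_n,d_n'\rangle=\Delta\langle e_n,\zeta_n\rangle-\langle d_n,d_n'\rangle.$$

Setting

$$\Phi_n=\frac{s^2}2\|e_n\|^2+\frac ht\Big(\langle e_n,\zeta_n\rangle-\frac{s-h}{2s}\|\zeta_n\|^2\Big)-\frac hs\psi_n,$$

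we obtain

$$\varepsilon\|e_{n+1}\|^2+\Delta\Phi_n\le-\frac12\|d_n\|^2+\frac ht\langle d_n,d_n'\rangle+\frac{h(3h-s)}{2st}\|d_n'\|^2.\tag{3.5}$$

Lemma 2.1, applied to $x_{n+1}$ and $x_n$, gives $\|d_n'\|\le s\|d_n\|$. Hence the right side of (3.5) is nonpositive provided that

$$\frac{hs}t\big(2+\max\{3h-s,0\}\big)\le1.$$

Both $hs/t=(1/h+1/s)^{-1}$ and $3h-s$ increase with $h$. At $h=1/\sqrt3$, the left side equals $(2+4\sqrt3)/9<1$. Therefore

$$\Phi_{n+1}+\varepsilon\|e_{n+1}\|^2\le\Phi_n.\tag{3.6}$$

*Step 4: comparison with the norm.* By (3.3),

$$0\le\psi_n\le\tfrac14\|e_n-a_n\|^2\le\tfrac{s^2}4\|e_n\|^2.$$

By (2.3),

$$\langle e_n,\zeta_n\rangle-\frac{s-h}{2s}\|\zeta_n\|^2\ge\frac12\|\zeta_n\|^2-h\|e_n\|\|\zeta_n\|\ge-\frac{h^2}2\|e_n\|^2.$$

Since $h/t\le1$ and $hs\le2/3$, these bounds give $\Phi_n\ge\frac13\|e_n\|^2$. In the other direction,

$$\Phi_n\le\Big(\frac{s^2}2+\frac{hs}t\Big)\|e_n\|^2\le2\|e_n\|^2.$$

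Thus (3.6) yields $(1+\varepsilon/2)\Phi_{n+1}\le\Phi_n$, and the estimate follows. □

On the other side of this threshold, the iteration can carry arbitrary slow dynamics.

**Theorem 3.3.** *Let $h>0$ and $(1-\alpha)\rho_2>1$. There is $\eta=\eta(h,\alpha)>0$ with the following property. Let $K\subset\mathbb R^k$ be nonempty, compact and convex, and let $f:\mathbb R^k\to\mathbb R^k$ be $\eta$-Lipschitz. Then there are a compact convex set $C\subset\mathbb R^{2k+1}$, a monotone $L$-Lipschitz operator $A$ on $\mathbb R^{2k+1}$, and an affine isometry $\iota$ of $K$ onto a face of $C$, such that one step of Algorithm 3.2 maps*

$$\iota(\xi)\longmapsto\iota\big(P_K(\xi+f(\xi))\big),\qquad\xi\in K.$$

*In particular, Algorithm 3.2 can have several fixed points in $\mathbb R^3$ and a nonconvergent orbit in $\mathbb R^5$.*

*Proof.* We have $0<\mu<\kappa$. By (2.2), choose $\omega$ with $-\operatorname{Re}(ih\,\gamma(ih,\omega))=\kappa$. The continuous function $m\mapsto-\operatorname{Re}(m\gamma(m,\omega))$ vanishes at $m=0$. As $D$ is connected and has $0$ and $ih$ in its closure, there is $m\in D$ with

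$$-\operatorname{Re}(m\gamma)=\mu,\qquad\gamma=\gamma(m,\omega)\ne0.$$

Let $\delta$ be as at the end of Section 2, and put $\eta=q|\gamma|\delta$. On $E=\mathbb C^k$, define

$$A_1\xi=\bar m\xi,\qquad A_2\zeta=m\zeta-q^{-1}f\big(\operatorname{Re}(\zeta/\gamma)\big).$$

The last term is $\delta$-Lipschitz, so both operators satisfy the assumptions of Lemma 2.2. Choose $r>0$ with $\|\xi\|\le r$ on $K$, and put $K'=\omega[-(1+h)r,(1+h)r]^k$.

For $\xi\in K$ we have $P_{K'}(\xi-A_1\xi)=\gamma\xi$, and

$$\operatorname{Re}\big(q(\xi-A_2(\gamma\xi))\big)=q(1+\mu)\xi+f(\xi)=\xi+f(\xi).$$

Since $K\subset\mathbb R^k$, we have $P_Kw=P_K(\operatorname{Re}w)$ for $w\in\mathbb C^k$. Lemma 2.2(1) gives the assertion with $\iota(\xi)=(\xi,u_0)$.

For the last statement, take first $K=[0,1]$ and $f=0$. Then take $K$ to be the unit disc and $f=R-I$, where $R$ is a rotation through a small nonzero angle. □

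Finally, we omit the constraint.

**Algorithm 3.3.** *Choose $x_1\in\mathcal H_1$ and compute*

$$z_n=x_n-\varsigma Ax_n,\qquad x_{n+1}=(1-\alpha)(x_n-\varsigma Az_n).$$

**Theorem 3.4.** *If $(1-\alpha)\rho_3<1$, then Algorithm 3.3 converges to its unique fixed point with linear rate $(1-\alpha)\rho_3$. If $(1-\alpha)\rho_3>1$, it has a nonconvergent orbit for some monotone $L$-Lipschitz operator on $\mathbb R^3$ that has a zero.*

*Proof.* The first assertion follows from Lemma 2.1. For the second, put

$$\theta(m)=q(1-m+|m|^2).$$

Then $|\theta(0)|<1<|\theta(ih)|$. The set $D\cap\{\operatorname{Im}m>0\}$ is connected and has $0$ and $ih$ in its closure, so it contains a point $m$ with $|\theta(m)|=1$. This number $\theta(m)$ is not real.

Apply Lemma 2.2(2) with $E=\mathbb C$, $r=1$, $A_1\xi=\bar m\xi$ and $A_2\xi=m\xi$. The orbit of $(1,u_0)$ is $x_n=(\theta(m)^{n-1},u_0)$, which does not converge. □

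The failures above are confined to a small region when $\alpha$ is small. This reconciles them with the convergence theorem of [4].

**Theorem 3.5.** *Let $h<1$, and let $p$ be the Tikhonov solution, that is, the unique point of $VI(\varsigma A+\mu I,C)$. Every orbit of Algorithm 3.2 satisfies*

$$\limsup_{n\to\infty}\|x_n-p\|\le\sqrt{\frac{\mu}{2(1-h^2)}}\ \|p\|.$$

*If $\mu\le\min\{1/9,h^2\}$, there is a problem in $\mathbb R^3$, with affine $A$ and $p\neq0$, for which two fixed points lie at distance $\frac14\sqrt\mu\,\|p\|$ from $p$.*

*Proof.* Write $x,z,x^+$ for $x_n,z_n,x_{n+1}$. By (2.1), monotonicity and the definition of $p$,

$$\langle x-Az-(1+\mu)x^+,x^+-p\rangle\ge0,\qquad\langle x-Ax-z,z-x^+\rangle\ge0,$$

$$\langle Az+\mu p,z-p\rangle\ge0.$$

Add these inequalities, multiply by $2$, and use

$$2\langle Az-Ax,z-x^+\rangle\le\|x-z\|^2+h^2\|z-x^+\|^2.$$

This gives

$$(1+2\mu)\|x^+-p\|^2\le\|x-p\|^2-(1-h^2)\|z-x^+\|^2+2\mu\langle p,z-x^+\rangle.\tag{3.7}$$

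The last two terms sum to at most $\mu^2\|p\|^2/(1-h^2)$. Iterating proves the bound. The second assertion is Example 4.1. □

**Remark 3.2.** The thresholds are caused by the position of the shrinkage. Suppose that the predictor is changed to $z_n=P_C((1-\alpha)(x_n-\varsigma Ax_n))$. The last term of (3.7) then becomes

$$2\mu\langle p-z,z-x^+\rangle\le\mu\|x^+-p\|^2.$$

Hence $\|x_{n+1}-p\|^2\le(1-\alpha)\|x_n-p\|^2$ for every $\alpha\in(0,1)$ and $h\le1$. This is a form of the classical linear convergence mentioned in Section 1.

## 4. Numerical illustrations

**Example 4.1.** Let $\varsigma=1$ and $0<\mu\le\min\{1/9,h^2\}$. On $\mathbb R^3$, define

$$A(v_1,v_2,v_3)=\big(-\sqrt\mu\,v_2,\ \sqrt\mu\,v_1,\ -7\mu/8\big).$$

This operator is monotone and $h$-Lipschitz. Let $C$ be the tetrahedron with vertices

$$x^\pm=\Big(\pm\frac{\sqrt\mu}4,\,0,\,1\Big),\qquad z^\pm=\Big(\pm\frac{(1-3\mu)\sqrt\mu}4,\,\pm\frac\mu4,\,1+\frac\mu2\Big).$$

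The Tikhonov solution is $p=(0,0,1)$, because $Ap+\mu p=(0,0,\mu/8)$ and $v_3\ge1$ on $C$.

The vector $\nu=x^+-Ax^+-z^+=(3\mu^{3/2}/4,\,-\mu/2,\,3\mu/8)$ satisfies

$$\langle\nu,z^--z^+\rangle=-\frac{\mu^2(1-9\mu)}8,\qquad\langle\nu,x^--z^+\rangle\le\langle\nu,x^+-z^+\rangle=-\frac{\mu^2(1-9\mu)}{16}.$$

Hence $Zx^+=z^+$. The vector $\nu'=-Az^+-\mu x^+=(0,\,-(1-3\mu)\mu/4,\,-\mu/8)$ satisfies

$$\langle\nu',x^--x^+\rangle=0,\qquad\langle\nu',z^\pm-x^+\rangle=-\frac{\mu^2}{16}\big(1\pm(1-3\mu)\big)\le0.$$

Since $q(x^+-Az^+)=x^++q\nu'$, we get $Sx^+=x^+$. By symmetry, $Sx^-=x^-$. Both points lie at distance $\sqrt\mu/4$ from $p$.

**Example 4.2.** Table 1 evaluates the thresholds from (1.3).

**Table 1.** The critical shrinkage $1-1/\rho_i$, rounded.

| $h=\varsigma L$ | Algorithm 3.1 | Algorithm 3.2 | Algorithm 3.3 |
|---|---|---|---|
| 0.01 | 0.00504 | 0.00502 | 0.00015 |
| 0.10 | 0.0535 | 0.0524 | 0.0147 |
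| 0.25 | 0.1436 | 0.1380 | 0.0838 |
| 0.50 | 0.3017 | 0.2880 | 0.2572 |

**Remark 4.1.** As $h\to0$, the first two thresholds behave like $h/2$ and the third like $3h^2/2$. The experiments in [4] use $h=1/2$ and $\alpha_n=1/n$ for $n\ge2$. These values of $\alpha_n$ are below all three thresholds from $n=4$ on.

## 5. Conclusions

With a constant shrinkage in the corrector alone, the extragradient method is guaranteed to converge only above a positive threshold. We found this threshold for split problems, for monotone equations, and for variational inequalities with $\varsigma L\le1/\sqrt3$. For small $\alpha$, the frozen mappings need not have unique or attracting fixed points, so the method of [4] has no Browder curve in general.

Three cases are left open. The first is equality, $(1-\alpha)\rho_i=1$. The second is the threshold of Algorithm 3.1 for a prescribed value of $\tau\|B\|^2$. The third is the convergence threshold of Algorithm 3.2 for $h>1/\sqrt3$, where our results only place the critical constant between $\max\{\rho_2,\rho_3\}$ and $\rho_1$. It cannot equal $\rho_2$ for all $h<1$, since $\rho_3>\rho_2$ at $h=0.9$. Is it always $\max\{\rho_2,\rho_3\}$?

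## References

1. G. M. Korpelevich, The extragradient method for finding saddle points and other problems, *Ekonom. i Mat. Metody*, **12** (1976), 747–756.
2. Y. Censor, A. Gibali, S. Reich, Algorithms for the split variational inequality problem, *Numer. Algorithms*, **59** (2012), 301–323.
3. M. Tian, B. N. Jiang, Weak convergence theorem for a class of split variational inequality problems and applications in a Hilbert space, *J. Inequal. Appl.*, **2017** (2017), 123.
4. W. Sun, G. Lu, Y. Jin, Z. Peng, Strong convergence theorems for split variational inequality problems in Hilbert spaces, *AIMS Mathematics*, **8** (2023), 27291–27308.
5. B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.*, **73** (1967), 957–961.
6. F. E. Browder, Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces, *Arch. Rational Mech. Anal.*, **24** (1967), 82–90.
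7. I. Loshchilov, F. Hutter, Decoupled weight decay regularization, *Proc. ICLR*, 2019.
8. E. Gorbunov, N. Loizou, G. Gidel, Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity, *Proc. AISTATS*, 2022, arXiv:2110.04261.
9. T. Yoon, E. K. Ryu, Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm, *Proc. ICML*, 2021.
10. R. I. Boţ, E. Chenchene, Extra-gradient method with flexible anchoring: strong convergence and fast residual decay, arXiv:2410.14369.
11. Z. Chen, A unifying view of anchoring via operator-side Tikhonov regularization, arXiv:2605.30905.
12. P. Tseng, On linear convergence of iterative methods for the variational inequality problem, *J. Comput. Appl. Math.*, **60** (1995), 237–252.
13. E. K. Ryu, R. Hannah, W. Yin, Scaled relative graphs: nonexpansive operators via 2D Euclidean geometry, *Math. Program.*, **194** (2022), 569–619.
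14. G. Zames, P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, *SIAM J. Control*, **6** (1968), 89–108.
15. L. Lessard, B. Recht, A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, *SIAM J. Optim.*, **26** (2016), 57–95.
16. H. H. Bauschke, P. L. Combettes, *Convex analysis and monotone operator theory in Hilbert spaces*, New York: Springer, 2011.
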